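# Generalized Nash Equilibrium Seeking in Strongly Monotone Games Over Digraphs: Commute Times Determine the Estimation Gain Up to Logarithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article concerns generalized Nash equilibrium seeking over a fixed strongly connected digraph. The game has $N$ players, coupling equality constraints, closed convex local action sets, and an $m$-strongly monotone, $M$-Lipschitz pseudogradient. For the coordination dynamics of Zhu, Yu, Ren, Wen, and Gu, the known sufficient gain for exchanging action estimates is inversely proportional to the algebraic connectivity of the symmetrized graph. The relevant quantity is shown to be the largest normalized commute time $\mathsf R$ of the directed random walk. On every such digraph, balanced or not, an estimation gain of order $\mathsf R(\log N)^6M^2/m$ and an explicit multiplier gain guarantee convergence. Once $M/m$ exceeds an absolute constant, an estimation gain of order $\mathsf RM^2/m$ can produce periodic orbits. On the directed ring, the critical estimation gain then has exact order $(\log N)^2M^2/m$, whereas the known bound has order $N^2M^2/m$. The convergence theorem covers local action sets on weight-unbalanced digraphs, a case that those authors left open.**

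***Index Terms*—Commute time, continuous-time coordination dynamics, coupling constraints, digraphs, generalized Nash equilibrium (GNE).**

## I. Introduction

In a networked game, a player's cost may depend on actions that the player cannot observe. Distributed algorithms therefore let each player estimate the whole action profile and average this estimate with those of its neighbors. The averaging must be fast relative to the gradient play. The required ratio, called the estimation gain here, measures how much communication is spent per unit of progress.

For undirected graphs, Gadjov and Pavel [2] and Pavel [3] showed that a gain of order $M^2/(m\lambda_2)$ gives an augmented pseudogradient a restricted monotonicity property, where $\lambda_2$ is the algebraic connectivity. Recent GNE algorithms still rest on this property [4], [5]. Adaptive gains remove the need to know the threshold [6], [7], but do not identify it. Linear convergence with coupling constraints was obtained in [8] under a rank condition.

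For unbalanced digraphs, games without coupling constraints were treated in [9] and [10], and constrained aggregative games in [11]. The closest work is that of Zhu *et al.* [1], who considered general costs and coupling equalities. They proved convergence with local action sets on balanced digraphs, and exponential convergence without local action sets on unbalanced ones. The remaining case was left open. Their gain is again of order $M^2/(m\lambda_2)$, with $\lambda_2$ taken from the symmetrized graph. Resistances have been used to study gossip and linear consensus [12], [13]. I know of no published gain condition for equilibrium seeking in terms of directed commute times.

Symmetrization loses the direction in which information travels. Players on a directed ring may hold very different estimates, yet these estimates are nearly delayed copies of one another, and the monotonicity inequality integrated over time is insensitive to a common delay. This article develops that observation for arbitrary digraphs. The contributions, for the dynamics of [1] and under Assumptions 1–4 below, are as follows.

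1) An estimation gain of order $\mathsf R(\log N)^6M^2/m$ is sufficient on every strongly connected digraph. The exponent drops to $2$ on vertex-transitive digraphs.
2) For large $M/m$, a gain of order $\mathsf RM^2/m$ is necessary on every such digraph. On the directed ring, the additional factor $(\log N)^2$ is necessary as well.
3) Convergence holds with local action sets on unbalanced digraphs, under either the new gain conditions or those of [1]. It is exponential for polyhedral action sets, with no rank condition.

The constants are large, so the reduction of the gain is asymptotic in $N$.

Several tools are borrowed. The Lyapunov function is that of [1] with one extra term, and it is combined with an integral constraint in the spirit of [14]. The multilevel argument is a form of Rademacher–Menshov chaining and is related to the elimination of directed Laplacians in [15]. Squared distances were used to build cycles of an optimization method in [16]. The logarithm on the ring is that of triangular truncation [17].

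Section II gives the preliminaries and the game. Section III states the results, Section IV evaluates them on examples, and Section V concludes. The main proofs are in the appendices.

## II. Preliminaries and Game Formulation

*Notations:* Let $\mathcal V=\{1,\dots,N\}$ with $N\ge2$. The symbols $\mathbf 1$, $e_i$, and $\mathrm i$ denote the all-ones vector, the $i$th basis vector, and the imaginary unit. The pseudoinverse of $A$ is $A^+$. The Euclidean norm is $\|\cdot\|$, and the norm of $L^2(\mathbb R)$ is $\|\cdot\|_2$. An $N\times N$ matrix acts blockwise on stacked vectors. The projection onto a closed convex set $K$ is $P_K$, and its normal cone is $N_K$.

### A. Monotone Operators and Projection Properties

A map $F$ is $m$-strongly monotone if $\langle u-v,F(u)-F(v)\rangle\ge m\|u-v\|^2$ on its domain.

*Lemma 1:* Let $K$ be closed and convex, and let $x^*=P_K(w^*)$. The function $W(w)=\frac12(\|w-x^*\|^2-\|w-P_K(w)\|^2)$ has gradient $P_K(w)-x^*$, and
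$$\tfrac12\|P_K(w)-x^*\|^2\le W(w)\le\tfrac12\|w-w^*\|^2 .$$

The gradient and the lower bound are recalled in [1, Lemma 1]. The upper bound holds because $\nabla W$ is nonexpansive and both $W$ and $\nabla W$ vanish at $w^*$.

### B. Graph Theory and Random Walks

Player $i$ receives from player $k$ with weight $a_{ik}\ge0$, where $a_{ii}=0$. Let $d_i=\sum_ka_{ik}$ and $L=\operatorname{diag}(d_i)-(a_{ik})$. For a strongly connected digraph, fix a positive vector $\xi$ with $\xi^TL=0$, and put
$$\Xi=\operatorname{diag}(\xi_i),\qquad \mathcal L=\Xi L,\qquad \bar L=\tfrac12(\mathcal L+\mathcal L^T).$$
The rows and columns of $\mathcal L$ sum to zero, and $\mathcal L$ is invertible on $\mathbf 1^\perp$. Let $\lambda_2$ be the second smallest eigenvalue of $\bar L$. The quadratic form of $\bar L$ is
$$\mathcal E(v)=\tfrac12\sum_{i,k}\xi_ia_{ik}\|v^i-v^k\|^2 .$$
The results involve two graph constants:
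$$\mathsf R=\max_{i,k}\mathsf R_{ik},\qquad \mathsf R_{ik}=(e_i-e_k)^T\mathcal L^+(e_i-e_k),$$
$$\chi=\max\{\zeta^T(\bar L^+-\mathcal L^+)\zeta:\ \mathbf 1^T\zeta=0,\ \zeta^T\Xi^{-1}\zeta=1\}.$$

*Lemma 2:* If $\mathbf 1^T\zeta=0$ and $u=\mathcal L^+\zeta$, then
$$\mathcal E(u)=\zeta^T\mathcal L^+\zeta,\qquad \mathcal E(u-\bar L^+\zeta)=\zeta^T(\bar L^+-\mathcal L^+)\zeta .$$
Hence $\mathsf R\le2/\lambda_2$ and $0\le\chi\le\max_i\xi_i/\lambda_2$.

*Proof:* One has $u^T\bar Lu=u^T\mathcal Lu=u^T\zeta$. Expanding the second form gives the second identity. Thus $0\le\zeta^T\mathcal L^+\zeta\le\zeta^T\bar L^+\zeta\le\|\zeta\|^2/\lambda_2$. □

Let $X_t$ be the random walk that jumps from $i$ to $k$ at rate $a_{ik}$. Its hitting times and local times are
$$T_S=\inf\{t\ge0:X_t\in S\},\qquad \ell^k_t=\xi_k^{-1}\int_0^t\mathbf 1_{\{X_s=k\}}\,ds .$$
An *excursion* from $k$ is the path from a jump out of $k$ to the next return. Put $c_k=\xi_kd_k$. For nonempty $S\not\ni k$, let $\kappa_k(S)$ be $c_k$ times the probability that an excursion from $k$ meets $S$. The next facts are standard [18].

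*Lemma 3:*

- $\mathbb E_iT_k+\mathbb E_kT_i=(\mathbf 1^T\xi)\,\mathsf R_{ik}$.
- For the walk started at $k\notin S$, the local time $\ell^k_{T_S}$ is exponential with rate $\kappa_k(S)$ and independent of $X_{T_S}$.
- $\max_{r\in S}\mathsf R_{kr}^{-1}\le\kappa_k(S)\le\sum_{r\in S}\mathsf R_{kr}^{-1}$.

*Proof:* The vector $h^k=(\mathbb E_iT_k)_i$ solves $\mathcal Lh^k=\xi-(\mathbf 1^T\xi)e_k$. Hence $\mathcal L(h^k-h^i)=(\mathbf 1^T\xi)(e_i-e_k)$, which gives the first claim. The second holds because the excursions from $k$, indexed by local time, form a marked Poisson process of rate $c_k$. Finally, $u_l=\mathbb P_l(T_k<T_r)$ satisfies $\mathcal Lu=\kappa_k(\{r\})(e_k-e_r)$ and $u_k-u_r=1$. Thus $\kappa_k(\{r\})=1/\mathsf R_{kr}$, and monotonicity and the union bound give the third claim. □

### C. Game Formulation

Player $i$ chooses $x_i\in\mathbb R^{n_i}$ to solve
$$\min_{x_i\in\Omega_i}f_i(x_i,x_{-i})\quad\text{s.t.}\quad\sum_kB_kx_k=\sum_kb_k .\tag{1}$$
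Let $n=\sum_in_i$, $\Omega=\prod_i\Omega_i$, $B=[B_1,\dots,B_N]$, and $b=\sum_ib_i$. The pseudogradient is $F=\operatorname{col}(F_i)$ with $F_i=\nabla_if_i$. Let $U$ be either $\Omega$ or $\mathbb R^n$.

*Assumption 1:* Each $\Omega_i$ is closed and convex. Each $f_i$ is convex and continuously differentiable in $x_i$.

*Assumption 2:* Some point in the relative interior of $\Omega$ satisfies $Bx=b$.

*Assumption 3:* $F$ is $m$-strongly monotone and $M$-Lipschitz on $U$, with $m>0$.

*Assumption 4:* The digraph is fixed and strongly connected.

Under Assumptions 1–3, the game has a unique variational GNE $x^*$ [19]. It is characterized by
$$0\in F(x^*)+B^T\lambda^*+N_\Omega(x^*),\qquad Bx^*=b ,\tag{2}$$
and the set $\Lambda$ of multipliers $\lambda^*$ in (2) is nonempty and closed.

## III. GNE Seeking via Continuous-Time Coordination Dynamics

### A. Sufficient Gains Over Balanced and Unbalanced Digraphs

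Player $i$ keeps an estimate $y^i=\operatorname{col}(y^i_1,\dots,y^i_N)$ of the action profile, whose block $y^i_i=x_i$ is its own action. It runs
$$\begin{aligned}
\dot w_i&=-w_i+x_i-\mu_i^{-1}\big(F_i(y^i)+B_i^T\lambda_i\big)-\varepsilon\sum_ka_{ik}(y^i_i-y^k_i),\qquad x_i=P_{\Omega_i}(w_i),\\
\dot y^i_j&=-\varepsilon\sum_ka_{ik}(y^i_j-y^k_j),\qquad j\ne i,\\
\dot\lambda_i&=\mu_i^{-1}(B_ix_i-b_i)-a\sum_ka_{ik}(\lambda_i-\lambda_k)-z_i,\\
\dot z_i&=a\sum_ka_{ik}(\lambda_i-\lambda_k).
\end{aligned}\tag{3}$$
Here $\varepsilon>0$ is the estimation gain and $a>0$ is the multiplier gain. The weights are chosen in one of two ways.

- *Known weights:* $\mu_i\equiv\xi_i$. On a balanced digraph with $\xi=\mathbf 1$, this gives [1, (6)].
- *Estimated weights:* $\mathbf 1^T\xi=1$ and $\mu_i(t)=[e^{-Lt}]_{ii}$. This is the output of the distributed eigenvector estimator in [1, (14)], and (3) is that algorithm with the projection restored.

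In both cases $\mu_i(t)$ is positive and tends to $\xi_i$ exponentially. All solutions are understood to start with $y^i(0)\in U$ and $\sum_i\xi_iz_i(0)=0$, for instance with $z(0)=0$.

*Remark 1:* If $F$ is extended by $F\circ P_U$, the right-hand side of (3) is globally Lipschitz in the state. Each $y^i_j(t)$ is a convex combination of initial estimates and past values of $x_j$. Hence solutions are unique and global, and $y^i(t)\in U$ for all $t$.

Put $J=2\lceil\log_2N\rceil+3$ and
$$\Gamma=(800J^3)^2\,\mathsf R .$$
If the weighted digraph is vertex-transitive, put $\Gamma=(80J)^2\,\mathsf R$ instead. For $\boldsymbol y=\operatorname{col}(y^i)$, define
$$\Psi(\boldsymbol y)=\sum_i\langle y^i_i-x_i^*,\,F_i(y^i)-F_i(x^*)\rangle .$$
The analyses in [1]–[3] bound $\Psi+\varepsilon\mathcal E$ from below at each instant. The main step of this article is a bound on its time integral.

*Lemma 4:* Suppose that Assumptions 1–4 hold. Let $x:\mathbb R\to\Omega$ be bounded, measurable, and equal to $x^*$ outside a bounded interval. Let $\boldsymbol y$ solve the second line of (3) with $y^j_j=x_j$, and with $y^i=x^*$ in the distant past. Then
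$$\int_{\mathbb R}\Big(\Psi(\boldsymbol y)+\frac{\Gamma M^2}{2m}\,\mathcal E(\boldsymbol y)\Big)dt\ \ge\ \frac m2\,\|x-x^*\|_2^2 .\tag{4}$$

*Proof:* See Appendix A. □

*Theorem 1:* Suppose that Assumptions 1–4 hold. Let $\beta=\max_i\|B_i\|^2/\xi_i$, and let
$$\varepsilon\ge\Gamma\,\frac{M^2}{m},\qquad a>\chi\Big(1+\frac\beta m\Big).\tag{5}$$
Then, for either choice of weights, every solution of (3) converges. Moreover, $y^i(t)\to x^*$ and $\lambda_i(t)\to\lambda^*$ for all $i$ and some $\lambda^*\in\Lambda$. If $\Omega$ is polyhedral, which includes $\Omega=\mathbb R^n$, every solution converges exponentially.

*Proof:* See Appendix B. □

*Remark 2:* The same conclusions hold for all gains admitted by [1, (13)] or [1, (19)], as shown at the end of Appendix B. Thus the convergence statements of both theorems of [1] are recovered, without compactness of $\Omega_i$ or full row rank of $B_i$. One may use whichever pair of gain conditions is milder.

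### B. Necessary Gains

*Theorem 2:* There are absolute positive constants $c_0,C_0,N_0$ for which the following statements hold for (3) with known weights.

1) Take any strongly connected digraph, any $M\ge m>0$, and any $\varepsilon$ with
$$C_0\mathsf Rm\le\varepsilon\le c_0\mathsf RM^2/m .$$
There is a game satisfying Assumptions 1–3, with boxes as action sets, for which (3) has a nonconstant periodic solution for every $a>0$.
2) On the directed ring with unit weights and $\xi=\mathbf 1$, one has $\mathsf R=1$. If $N\ge N_0$ and $M\ge2m$, the conclusion of 1) holds there whenever
$$C_0M\le\varepsilon\le c_0(\ln N)^2M^2/m .$$
3) If $L$ is normal, $\xi=\mathbf 1$, and $0<a<\chi$, then (3) has unbounded solutions for every game that satisfies Assumptions 1–3 with compact action sets.

*Proof:* See Appendix C. □

Statement 3) is essentially the second-order consensus criterion of [20]. It shows that the factor $\chi$ in (5) cannot be lowered in general.

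Define the *critical gain* $\varepsilon^*$ as the infimum of those $\varepsilon_0$ with the following property: for every $\varepsilon>\varepsilon_0$ and every game satisfying Assumptions 1–3, all solutions of (3) with known weights converge when $a$ is large enough. The two theorems give the following result.

*Corollary 1:* If $M/m$ exceeds an absolute constant, then on every strongly connected digraph
$$c_0\,\mathsf R\,\frac{M^2}m\ \le\ \varepsilon^*\ \le\ C\,\mathsf R\,\ln^6(2N)\,\frac{M^2}m ,$$
where $C$ is absolute. On the directed ring with unit weights and $\xi=\mathbf 1$, $\varepsilon^*$ lies within absolute constant factors of $\ln^2(2N)M^2/m$.

## IV. Examples

*Example 1:* On the directed ring with unit weights, $\lambda_2=1-\cos(2\pi/N)$. The condition of [1] asks for $\varepsilon$ of order $N^2M^2/m$, while the critical order is $(\log N)^2M^2/m$.

No condition that sees the graph only through $\xi$ and $\bar L$ can reach this order. Indeed, the undirected ring with weights $1/2$ has the same $\xi$ and $\bar L$, but its $\mathsf R$ is of order $N$, and Theorem 2 applies to it.

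The multiplier gain behaves differently. Here $\chi=\frac12\cot^2(\pi/N)$. For fixed $m$ and $\beta>0$, condition (5) lowers the order of $a$ from at least $N^3$ in [1] to $N^2$, and Theorem 2 shows that $N^2$ is necessary.

*Example 2:* Give the directed ring arbitrary weights $a_{i,i-1}>0$, so that it is generally unbalanced. Let $\Sigma=\sum_i1/a_{i,i-1}$ and $\mathbf 1^T\xi=1$. Then $c_i=1/\Sigma$, and every excursion meets every vertex. Hence
$$\mathsf R=\Sigma,\qquad 1/\lambda_2=\Sigma/(1-\cos(2\pi/N)).$$
For all weights, (5) is below the bound of [1] on $\varepsilon$ by a factor of order $N^2/(\log N)^6$. Local action sets are now allowed as well.

## V. Conclusion

For strongly monotone Lipschitz games with large $M/m$, the estimation gain needed by the coordination dynamics of [1] is $\mathsf RM^2/m$, up to logarithmic factors, on every strongly connected digraph. The dynamics also converge with local action sets on unbalanced digraphs. The worst-case exponent of the logarithm lies between $2$ and $6$. It equals $2$ for the class of vertex-transitive digraphs, and its value in general remains open.

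## Appendix A: Proof of Lemma 4

The integral of the $i$th term of $\Psi$ is unchanged when $y^i$ is shifted in time. The proof constructs random shifts that bring all the estimates close to one signal, and then applies monotonicity.

Translate so that $x^*=0$, and subtract the constant $F(x^*)$ from $F$. Both sides of (4) scale equally with time, so take $\varepsilon=1$.

**Step 1: A martingale.** Let $\phi_{ij}(\omega)=\mathbb E_ie^{-\mathrm i\omega T_j}$ and $\phi_j=(\phi_{ij})_i$. Let $\tau_j$ be the duration of an excursion from $j$. Conditioning on the first jump gives
$$(\mathrm i\omega\Xi+\mathcal L)\phi_j=g_je_j,\qquad g_j(\omega)=\mathrm i\omega\xi_j+c_j\mathbb E(1-e^{-\mathrm i\omega\tau_j}).\tag{6}$$
Thus the Fourier transforms satisfy $\hat y^i_j=\phi_{ij}\hat x_j$. Since $\phi_{jj}=1$, also $\mathcal E(\phi_j)=\operatorname{Re}g_j$. Put $\delta_j=(\mathsf R\operatorname{Re}g_j)^{1/2}$. With the unitary Fourier transform,
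$$\sum_j\int\delta_j^2\|\hat x_j\|^2d\omega=\mathsf R\int\mathcal E(\boldsymbol y)\,dt=:E^2 .\tag{7}$$

Fix $j$ and $\omega$, and let $Z_t=e^{-\mathrm i\omega t}\phi_{X_tj}$. By (6) and Dynkin's formula,
$$\mathcal M_t=Z_t-Z_0+g_j\int_0^te^{-\mathrm i\omega s}\,d\ell^j_s$$
is a martingale. Its quadratic variation is the sum of its squared jumps. For $T=T_S$ with $S\ne\emptyset$, Lemma 3 gives $\mathbb E\ell^k_T\le\mathsf R$, so
$$\mathbb E|\mathcal M_T|^2=\sum_k\mathbb E\ell^k_T\sum_l\xi_ka_{kl}|\phi_{kj}-\phi_{lj}|^2\le2\delta_j^2 .\tag{8}$$

Suppose that a piece of the path leads from $k$ to $k'$ in time $\sigma$. Let $\ell$ be its local time at $j$, and let $\Delta\mathcal M$ be its martingale increment. Since $|Z_t|\le1$,
$$|\phi_{kj}-e^{-\mathrm i\omega\sigma}\phi_{k'j}|\le|\Delta\mathcal M|+\min\{2,|g_j|\ell\}.\tag{9}$$

**Step 2: A small set of roots.** The last term of (9) involves $|g_j|$, whereas (7) controls only $\operatorname{Re}g_j$. The next lemma repairs this after a few vertices are set aside.

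*Lemma 5:* Let $K=40J^2$, or $K=4$ if the digraph is vertex-transitive. There is a nonempty set $S_0$ with $|S_0|<J$ such that each $j\notin S_0$ has some $r\in S_0$ with
$$\min\{1,\mathsf R_{jr}|g_j(\omega)|\}\le K\delta_j(\omega)\quad\text{for all }\omega.\tag{10}$$

*Proof:* Two preliminary facts are needed. First, let $\psi(\omega)=\mathrm i\omega b_0+\int(1-e^{-\mathrm i\omega s})\,d\pi(s)$, with $b_0$ real and $\pi$ a finite positive measure. Then $2\operatorname{Re}\psi=\int|1-e^{-\mathrm i\omega s}|^2d\pi$, so $\sqrt{\operatorname{Re}\psi}$ is subadditive. The identity $1-uv=(1-u)+(1-v)-(1-u)(1-v)$, the Cauchy–Schwarz inequality, and induction give
$$\Big|\psi\Big(\sum_k\omega_k\Big)-\sum_k\psi(\omega_k)\Big|\le\Big(\sum_k\sqrt{\operatorname{Re}\psi(\omega_k)}\Big)^2 .\tag{11}$$

Second, let $|S|\ge2$ and $l\in S$. Put $\kappa_l=\kappa_l(S\setminus\{l\})$, and let $\mathcal A_l$ be the event that an excursion from $l$ avoids $S\setminus\{l\}$. Define
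$$\psi_l(\omega)=\kappa_l^{-1}\big(\mathrm i\omega\xi_l+c_l\mathbb E[1-e^{-\mathrm i\omega\tau_l};\mathcal A_l]\big).$$
This function has the form above. Since $\kappa_l\ge1/\mathsf R$, comparison with (6) gives
$$0\le\operatorname{Re}\psi_l\le\delta_l^2,\qquad |g_l/\kappa_l-\psi_l|\le\min\{2,\sqrt2\,\delta_l\}.\tag{12}$$
For $k\in S\setminus\{l\}$, split $\phi_{lk}$ according to whether the first excursion belongs to $\mathcal A_l$. This shows that
$$\kappa_l(1+\psi_l)\phi_{lk}=\big(\mathrm i\omega\xi_l+c_l-c_l\mathbb E[e^{-\mathrm i\omega\tau_l};\mathcal A_l]\big)\phi_{lk}$$
has modulus at most $\kappa_l$. Also, (8) with $j=k$ and $T=T_k$ gives $1-|\phi_{lk}|^2\le2\delta_k^2$. If $\delta_k\le1/2$, it follows that $|1+\psi_l|^2\le1+4\delta_k^2$, and hence
$$|\psi_l|\le2\delta_k,\qquad \operatorname{Re}\psi_l\le2\delta_k^2 .\tag{13}$$

In the vertex-transitive case, all the functions $\delta_j$ coincide. Take any $S_0=\{r\}$ and use $S=\{j,r\}$. If $\delta_j\le1/2$, then (12) and (13) give $\mathsf R_{jr}|g_j|\le4\delta_j$. Otherwise (10) is trivial.

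In the general case, put $\delta=1/(4J)$ and
$$\gamma_j=\max\{|g_j(\omega)|:\delta_j(\omega)\le\delta\}.$$
The maximum is attained at some $\omega_j$, because $\delta_j^2\to\mathsf Rc_j\ge1$ as $|\omega|\to\infty$. Scan the vertices in order of nonincreasing $\gamma_j$. Add $j$ to $S_0$ if $\mathsf R_{jr}\gamma_j>4J$ for all $r$ already in $S_0$.

Let $j\notin S_0$, so that $\mathsf R_{jr}\gamma_j\le4J$ for some $r\in S_0$. Inequality (10) is trivial if $\omega=0$ or $\delta_j(\omega)>\delta$. Otherwise $0<\delta_j(\omega)\le\delta$, since $\tau_j$ has a density. Let $p=\lfloor\delta/\delta_j(\omega)\rfloor$. Subadditivity gives $\delta_j(p\omega)\le\delta$, and (11) gives $p|g_j(\omega)|\le\gamma_j+\delta^2/\mathsf R$. Therefore
$$\mathsf R_{jr}|g_j(\omega)|\le5J/p\le40J^2\delta_j(\omega).$$

It remains to bound $|S_0|$. Suppose that $S_0$ contains a set $S$ of $J$ vertices. By the scanning order, $\mathsf R_{lk}\gamma_l>4J$ for all distinct $l,k\in S$. Lemma 3 gives $\kappa_l<\gamma_l/4$, so $|\psi_l(\omega_l)|>2$ by (12).

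For $I\subseteq S$, let $\omega_I=\sum_{k\in I}\omega_k$. By (11)–(13),
$$|\psi_l(\omega_I)-\mathbf 1_{\{l\in I\}}\psi_l(\omega_l)|\le2J\delta+2J^2\delta^2=\tfrac58 .$$
Thus $|\psi_l(\omega_I)|>1$ for $l\in I$, and $|\psi_l(\omega_I)|<1$ for $l\notin I$. The $J$ functions $|\psi_l|^2-1$ therefore realize all $2^J$ sign patterns.

On the other hand, $\mathbb E[e^{-\mathrm i\omega\tau_l};\mathcal A_l]$ is a linear combination of the entries of $(\mathrm i\omega+L_{S^cS^c})^{-1}$. So $\psi_l$ is a ratio of polynomials of degree at most $N$, with no real poles and with $\psi_l(0)=0$. Each function $|\psi_l|^2-1$ thus has at most $2N$ real zeros, and at most $2JN+1$ strict sign patterns occur. This is a contradiction, since $J\le2N+1$ gives $2JN+1<8N^2\le2^J$. □

Let $S\supseteq S_0$. Given that a walk stopped at $T_S$ visits $j\notin S$, its local time $\ell$ there is exponential with mean at most $\mathsf R_{jr}$. Under this conditioning, (10) gives
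$$\mathbb E\min\{2,|g_j|\ell\}^2\le\min\{4,2\mathsf R_{jr}^2|g_j|^2\}\le4K^2\delta_j^2 .\tag{14}$$

**Step 3: Halving a set of vertices.**

*Lemma 6:* For each $A\subseteq\mathcal V\setminus S_0$, there is a random set $A'\subseteq\mathcal V\setminus S_0$, independent of the walk, such that $\mathbb E|A'|\le|A|/2$ and
$$\sum_{i\in A}\mathbb P_i(T_k<T_{S_0\cup A'})\le3\quad\text{for all }k.$$
The probabilities include the randomness of $A'$.

*Proof:* Put each $k\notin S_0$ into $A'$ independently with probability $\theta_k$, and let
$$\nu_k(\theta)=\sum_{i\in A}\mathbb P_i\big(T_k<T_{(S_0\cup A')\setminus\{k\}}\big).$$
These functions are continuous. By Brouwer's theorem, some $\theta$ satisfies $\theta_k=\min\{1,(\nu_k(\theta)-2)_+\}$ for all $k$.

The events defining $\nu_k$ are independent of $\{k\in A'\}$. Hence the expected number of walks from $A$ that stop at $k$ is $\theta_k\nu_k$, and $\sum_k\theta_k\nu_k\le|A|$. Since $\theta_k>0$ implies $\nu_k>2$, one gets $\mathbb E|A'|\le|A|/2$. The sum in the statement is zero for $k\in S_0$. Otherwise it equals $(1-\theta_k)\nu_k$, which is at most $3$. □

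**Step 4: Moving tokens.** Place a token for each player at its vertex. A *link* $(k,k',\sigma)$ moves all tokens at $k$ to $k'$ and has duration $\sigma$. A *stage* applies simultaneously a family of links with distinct origins. The stages constructed below bring all tokens to one vertex. Each satisfies, for all $j$ and $\omega$,
$$\mathbb E\sum_{\text{links}}|\phi_{kj}-e^{-\mathrm i\omega\sigma}\phi_{k'j}|^2\le25K^2\delta_j^2 .\tag{15}$$

*Moving to the roots.* Let $A_0=\mathcal V\setminus S_0$. While $A_p\ne\emptyset$, draw $A_{p+1}$ from Lemma 6. Run a walk from each $k\in A_p$ until it hits $S_0\cup A_{p+1}$, and use its endpoints and duration as a link. After this stage all tokens lie in $S_0\cup A_{p+1}$.

Condition on $A_p$. By Lemmas 3 and 6, the expected total local time of these walks at any vertex is at most $3\mathsf R$. By the identity in (8), the second moments of their martingale increments sum to at most $6\delta_j^2$. On average, at most three of the walks spend time at $j$. Hence (9) and (14) bound the left side of (15), conditionally on $A_p$, by $(12+24K^2)\delta_j^2\le25K^2\delta_j^2$.

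The expected number of these stages is at most $\sum_{p\ge0}\min\{1,N2^{-p}\}\le J$.

*Joining the roots.* Start with $S'=\{r_0\}\subseteq S_0$. While $S'\ne S_0$, run a walk from a vertex of $S_0\setminus S'$ until it hits $S'$. Keep only its final piece, which starts with the last jump from a vertex $k\in S_0\setminus S'$. This piece defines a link from $k$ into $S'$. Add $k$ to $S'$ and repeat. Applying these fewer than $J$ links in reverse order of creation, one per stage, brings all tokens to $r_0$.

For each such link, Doob's inequality and (8) give
$$\mathbb E|\Delta\mathcal M|^2\le4\,\mathbb E\sup_{t\le T_{S'}}|\mathcal M_t|^2\le32\delta_j^2 .$$
The piece spends no time at $j$ if $j\in S_0$. For $j\notin S_0$, cut the walk at its visits to $S_0$ and condition on the sequence of roots visited. This sequence determines which piece is the final one. By the strong Markov property and the independence in Lemma 3, the local time of that piece at $j$, given that it visits $j$, is still exponential with rate $\kappa_j(S_0)$. Thus (14) applies, and the left side of (15) is at most $(64+8K^2)\delta_j^2\le25K^2\delta_j^2$.

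For stage $p$, put
$$\Delta_p^2=\sum_{\text{links}}\|y^k-y^{k'}(\cdot-\sigma)\|_2^2 .$$
Plancherel's theorem, (7), and (15) bound the mean of $\Delta_p$ by $5KE$. For the first kind of stage, this holds conditionally on $A_p$. Summing over both kinds gives
$$\mathbb E\sum_p\Delta_p\le10JKE .\tag{16}$$

**Step 5: Chaining.** Suppose that token $i$ is at $k$ before stage $p$, and let $s$ be the total duration of the links it has yet to traverse. Set $v^i_p=y^k(\cdot+s)$. Tokens at the same vertex have the same signal, and after the last stage all signals equal $y^{r_0}$. If token $i$ uses the link $(k,k',\sigma)$ in stage $p$, then
$$\|v^i_p-v^i_{p+1}\|_2=\|y^k-y^{k'}(\cdot-\sigma)\|_2 .$$
If it uses no link, its signal is unchanged.

Let $H=\operatorname{col}(H_i)$ be $1$-Lipschitz on $U$. Players who share a link evaluate different blocks of $H$ at the same two signals. Therefore
$$\sum_i\|H_i(v^i_p)-H_i(v^i_{p+1})\|_2^2\le\Delta_p^2 ,$$
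and the triangle inequality gives
$$\big\|\operatorname{col}(H_i(v^i_0))-H(y^{r_0})\big\|_2\le\sum_p\Delta_p .$$

Let $\check x_i$ be the $i$th block of $v^i_0$. It is a shift of $x_i$, so $\check x$ takes values in $\Omega$ and $\|\check x\|_2=\|x\|_2$. Apply the last inequality to $H=F/M$ and to the identity map. This yields
$$\big\|\operatorname{col}(F_i(v^i_0))-F(\check x)\big\|_2\le2M\sum_p\Delta_p .$$
Shift invariance and strong monotonicity now give
$$\int\Psi(\boldsymbol y)\,dt=\sum_i\int\langle\check x_i,F_i(v^i_0)\rangle\,dt\ge m\|x\|_2^2-2M\|x\|_2\sum_p\Delta_p .$$
The left side is deterministic. By (16), the expectation of the subtracted term is at most
$$20JKM\|x\|_2E\le\frac m2\|x\|_2^2+\frac{(20JK)^2M^2}{2m}E^2 .$$
Since $\Gamma=(20JK)^2\mathsf R$, inequality (4) follows from (7). ■

## Appendix B: Proof of Theorem 1

Define $\omega_i(\lambda)=x_i^*-\xi_i^{-1}(F_i(x^*)+B_i^T\lambda)$, and let $\omega(\lambda)$ be the stacked vector. By (2),
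$$\Lambda=\{\lambda:P_\Omega(\omega(\lambda))=x^*\}.$$
Fix $\lambda^*\in\Lambda$, and put $w^*=\omega(\lambda^*)$ and $z_i^*=\xi_i^{-1}(B_ix_i^*-b_i)$. Tildes denote deviations from $x^*$, $\lambda^*$, and $z^*$. The vector $\zeta=\Xi\tilde z$ satisfies $\sum_i\zeta_i=0$ at all times. Write $\|v\|_\Xi^2=v^T\Xi v$.

The positive constants $C,c$ below may depend on the solution. They do not depend on time, and they are uniform for $\lambda^*$ in bounded sets.

**Step 1: Dissipation.** Put $m_0=m/4$, $\gamma=\beta/(4m_0)$, and $\theta=1/(2+2\gamma)$. By (5), $a>\chi(1+\gamma)$. With $W_i$ from Lemma 1, let $V=V_1+V_2$, where
$$V_1=\sum_i\xi_iW_i(w_i)+\frac12\sum_i\sum_{j\ne i}\xi_i\|\tilde y^i_j\|^2,$$
$$V_2=\frac{1-\theta}2\|\tilde\lambda\|_\Xi^2+\frac\theta2\|\tilde\lambda+\tilde z\|_\Xi^2+\frac1{2a}\zeta^T\mathcal L^+\zeta .$$
Lemmas 1 and 2 give $V\ge c(\|\tilde{\boldsymbol y}\|^2+\|\tilde\lambda\|^2+\|\tilde z\|^2)$.

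First let $\mu_i\equiv\xi_i$, and put $r_i=B_i\tilde x_i$. Monotonicity of the normal cone gives $\langle\tilde x_i,(w_i-x_i)-(w_i^*-x_i^*)\rangle\ge0$. Hence
$$\dot V_1\le-\Psi(\boldsymbol y)-\varepsilon\mathcal E(\boldsymbol y)-\tilde\lambda^Tr .$$
The multiplier equations are $\Xi\dot{\tilde\lambda}=r-a\mathcal L\tilde\lambda-\zeta$ and $\dot\zeta=a\mathcal L\tilde\lambda$. With $u=\mathcal L^+\zeta$, the last term of $V_2$ has derivative $u^T\bar L\tilde\lambda$. Therefore
$$\dot V_2=\tilde\lambda^Tr-(1-\theta)a\mathcal E(\lambda)-\theta\|\tilde z\|_\Xi^2+\theta\tilde z^Tr+(u-\bar L^+\zeta)^T\bar L\tilde\lambda .$$
By Lemma 2, the last term is at most $\sqrt{\chi\mathcal E(\lambda)}\,\|\tilde z\|_\Xi$.

Estimated weights add at most $Ce^{-ct}(1+V)$ to $\dot V$. Indeed, $|\xi_i/\mu_i-1|\le Ce^{-ct}$, and this factor multiplies only $\langle\tilde x_i,F_i(y^i)+B_i^T\lambda_i\rangle$ and $\langle\tilde\lambda_i+\theta\tilde z_i,B_ix_i-b_i\rangle$. In both cases,
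$$\dot V\le-\Psi(\boldsymbol y)-\varepsilon\mathcal E(\boldsymbol y)+m_0\|\tilde x\|^2-\mathcal Q+Ce^{-ct}(1+V),\tag{17}$$
where
$$\mathcal Q=m_0\|\tilde x\|^2-\theta\sqrt\beta\,\|\tilde x\|\|\tilde z\|_\Xi+\theta\|\tilde z\|_\Xi^2-\sqrt{\chi\mathcal E(\lambda)}\,\|\tilde z\|_\Xi+(1-\theta)a\mathcal E(\lambda).$$
As a form in $(\|\tilde x\|,\|\tilde z\|_\Xi,\sqrt{\mathcal E(\lambda)})$, $\mathcal Q$ is positive definite if $4\theta(1-\theta)(1-\gamma\theta)a>\chi$. This holds because $(1-\theta)(1-\gamma\theta)\ge1/2$ and $2\theta a>\chi$.

**Step 2: Finite time intervals.** Fix $0\le t_0\le t_1$. Apply Lemma 4 to the signal that equals $x(t)$ on $[t_0,t_1]$ and $x^*$ elsewhere. Call its estimates $\boldsymbol y^0$. Outside the interval, $\Psi(\boldsymbol y^0)=0$, and
$$\varepsilon\int_{t_1}^\infty\mathcal E(\boldsymbol y^0)\,dt=\frac12\sum_i\sum_{j\ne i}\xi_i\|\tilde y^{0,i}_j(t_1)\|^2=:V^0 .$$
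Thus (4) and (5) give
$$\int_{t_0}^{t_1}\Big(\Psi(\boldsymbol y^0)+\frac\varepsilon2\mathcal E(\boldsymbol y^0)-\frac m2\|\tilde x\|^2\Big)dt\ge-\frac12V^0 .$$

On the interval, $\boldsymbol e=\boldsymbol y-\boldsymbol y^0$ solves the estimate equations with $e^j_j=0$. These equations are exponentially stable by strong connectivity, so $\|\boldsymbol e(t)\|^2\le Ce^{-c(t-t_0)}V(t_0)$. Young's inequality gives
$$\begin{aligned}
\Psi(\boldsymbol y^0)&\le\Psi(\boldsymbol y)+\tfrac m4\|\tilde x\|^2+C\|\boldsymbol e\|^2,\\
\mathcal E(\boldsymbol y^0)&\le\tfrac32\mathcal E(\boldsymbol y)+C\|\boldsymbol e\|^2,\\
V^0&\le\tfrac32V(t_1)+C\|\boldsymbol e(t_1)\|^2 .
\end{aligned}$$
Consequently, with $\alpha=3/4$,
$$\int_{t_0}^{t_1}\big(\Psi(\boldsymbol y)+\alpha\varepsilon\mathcal E(\boldsymbol y)-m_0\|\tilde x\|^2\big)dt\ge-\alpha V(t_1)-CV(t_0).\tag{18}$$

Let $D=\|\tilde{\boldsymbol y}\|^2+\mathcal E(\lambda)+\|\tilde z\|^2$. Connectivity gives $D\le C(\mathcal Q+\mathcal E(\boldsymbol y))$. Integrating (17) and using (18) with $\alpha<1$ yields
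$$V(t_1)+\int_{t_0}^{t_1}D\,dt\le CV(t_0)+C\int_{t_0}^{t_1}e^{-ct}(1+V)\,dt .$$
By Gronwall's inequality, $V$ is bounded. Hence
$$\sup_{t\ge t_0}V(t)+\int_{t_0}^\infty D\,dt\le CV(t_0)+Ce^{-ct_0}.\tag{19}$$

**Step 3: Convergence.** The variables $\boldsymbol y,\lambda,z$ are bounded. So is $w$, because $\dot w+w$ is bounded. The solution is therefore Lipschitz in time, and $D\to0$ by Barbalat's lemma.

Let $\bar\lambda=\sum_i\xi_i\lambda_i/\sum_i\xi_i$ and $\rho=w-\omega(\bar\lambda)$. From (3),
$$\|\dot{\bar\lambda}\|+\|\dot\rho+\rho\|\le C(\sqrt D+e^{-ct}).\tag{20}$$
Hence $\rho\to0$, and
$$\|P_\Omega(\omega(\bar\lambda))-x^*\|\le\|\rho\|+\|\tilde x\|\to0 .\tag{21}$$
Every cluster point of $\bar\lambda$ thus belongs to $\Lambda$. Take one of them as $\lambda^*$. By Lemma 1, $V\to0$ along a sequence of times tending to infinity. Then $V\to0$ by (19), and the whole state converges.

**Step 4: Polyhedral sets.** The map $\lambda\mapsto P_\Omega(\omega(\lambda))-x^*$ is now piecewise affine. By Robinson's theorem [21], the distance to the nonempty zero set of such a map is at most a constant times the norm of its value, whenever that value is small enough.

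For large $t$, choose $\lambda^*\in\Lambda$ nearest to $\bar\lambda(t)$. Then (21) and Lemma 1 give $V(t)\le CD_1(t)$, where $D_1=D+\|\rho\|^2$ does not depend on $\lambda^*$. By (19) and (20), the function $I(t)=\int_t^\infty D_1\,ds$ satisfies
$$I\le CD_1+Ce^{-ct}=-C\dot I+Ce^{-ct}.$$
So $I$ decays exponentially. Since $D_1$ is nonnegative and Lipschitz, $D_1^2\le CI$. Thus $D_1$ decays exponentially, and so does $\dot{\bar\lambda}$ by (20). This proves exponential convergence of the state. ■

*Proof of Remark 2:* The gains were used only through (18), for some $\alpha<1$ and $m_0>0$, and through $a>\chi(1+\beta/(4m_0))$.

Let $q>0$ be the smallest eigenvalue of the matrix $Q$ in [1, Th. 1], or of $\bar Q$ in [1, Th. 2]. The calculation in [1, Appendix A] gives $\Psi+\varepsilon\mathcal E\ge q\|\tilde x\|^2$ at every point. Since $q$ depends continuously on $\varepsilon$, (18) holds for each $m_0\in(0,q)$ with some $\alpha<1$.

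The condition of [1] on $a$ is $a>(s+1)^2/(s\lambda_2)$ for some $s>0$ with $s+1>\beta/q$. In both normalizations used there, Lemma 2 gives $\chi\le1/\lambda_2$. Hence $a>\chi(1+\beta/q)$, and $m_0=q/4$ can be used. □

## Appendix C: Proof of Theorem 2

Identify $\mathbb R^2$ with $\mathbb C$. All constants in $O(\cdot)$ are absolute. The periodic solutions below stay in the interior of the action sets, where $w_i=x_i$.

**Statement 1).** The solution will have $\lambda=z=0$. For such solutions, replacing $(\xi,\varepsilon)$ by $(\xi/s,s\varepsilon)$ only rescales time and preserves $\varepsilon/\mathsf R$. So assume $\mathbf 1^T\xi=1$.

Let $h_{ij}=\mathbb E_iT_j$, and label the players so that $h_{12}+h_{21}=\mathsf R$. Put
$$\omega=\sqrt{\varepsilon m/\mathsf R},\qquad \eta=\omega\mathsf R/\varepsilon=m/\omega .$$
Then $\eta\le C_0^{-1/2}$ and $\omega\le\sqrt{c_0}\,M$. Since all $h_{ij}\le\mathsf R$, the Markov property gives $\mathbb E_iT_j^2\le2\mathsf R^2$. Evaluating the functions in (6) at $\omega/\varepsilon$ therefore gives
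$$\phi_{ij}=1-\mathrm i\omega h_{ij}/\varepsilon+O(\eta^2),\qquad G_j:=\varepsilon g_j=\mathrm i\omega\,\xi^T\phi_j=\mathrm i\omega(1+O(\eta)).$$

Suppose that $F$ commutes with multiplication by unit complex numbers. Then $y^i_j(t)=\phi_{ij}v_je^{\mathrm i\omega t}$ solves the first two lines of (3) precisely when
$$G_iv_i+F_i\big((\phi_{ij}v_j)_j\big)=0\quad\text{for all }i.\tag{22}$$
Take $f_i=\frac m2|x_i|^2$ and $v_i=0$ for $i>2$. For the other two players, take
$$f_1=\tfrac m2|x_1|^2+k\operatorname{Re}(\bar x_1x_2)+\varphi,\qquad f_2=\tfrac m2|x_2|^2-k\operatorname{Re}(\bar x_1x_2)+\varphi ,$$
with a convex function $\varphi(x_1,x_2)$ to be chosen. Set $k=\omega\sqrt{1+K_0\eta}$ for a constant $K_0\ge1$, and put
$$v_1=1,\qquad v_2=\frac{k\phi_{21}}{G_2+m},\qquad r=-(G_1+m+k\phi_{12}v_2).$$
Equations (22) then reduce to
$$\nabla_1\varphi(1,\phi_{12}v_2)=r,\qquad \nabla_2\varphi(\phi_{21},v_2)=0.\tag{23}$$

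For small $\eta$ with $K_0\eta\le1$, the expansions give $r=m(\mathrm iK_0+O(1))$. Fix $K_0$ large enough that $\operatorname{Im}r\ge|r|/2>0$ and $|r|\le2K_0m$. For large $C_0$, also $|v_2|\le2$ and $|\phi_{12}v_2|\ge2/3$. Let $\alpha=\bar r/|r|$, and define
$$l(x_1,x_2)=\alpha x_1+\frac{1-\alpha}{\phi_{12}v_2}\,x_2,\qquad \varphi=\frac{2|r|}{\eta}\Big(|l|-1+\frac\eta4\Big)_+^2 .$$
The function $\varphi$ is a multiple of the squared distance from $l$ to a disc. It is convex, continuously differentiable, and invariant under common rotations.

At the first point in (23), $l=1$, so $\nabla_1\varphi=|r|\bar\alpha=r$. At the second point,
$$l=\alpha\phi_{21}+\frac{1-\alpha}{\phi_{12}}=1+\mathrm i\omega h_{12}/\varepsilon-\mathrm i\alpha\eta+O(\eta^2).$$
Since $\operatorname{Im}\alpha\le-1/2$, one has $|l|=1+\eta\operatorname{Im}\alpha+O(\eta^2)\le1-\eta/4$ for large $C_0$. So $\nabla\varphi$ vanishes there, and (23) holds.

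The pseudogradient is the sum of $m$ times the identity, a skew-symmetric map, and $\nabla\varphi$. It is therefore $m$-strongly monotone. Since $\|l\|^2\le10$, its Lipschitz constant is at most
$$m+k+40|r|/\eta\le3\omega+80K_0\omega ,$$
which is at most $M$ for small $c_0$.

Finally, give each player one more real coordinate $s_i$, with added cost $\frac m2s_i^2$ and coupling constraint $\sum_is_i=0$. These coordinates, their estimates, $\lambda$, and $z$ stay at zero. With $\Omega_i=[-3,3]^3$, Assumptions 1–3 hold and the periodic solution exists for every $a$.

**Statement 2).** Let $a_{i,i-1}=1$, with indices modulo $N$. Every excursion meets every vertex, so $\mathsf R=1$ by Lemma 3.

Let $\vartheta_k=2\pi k/N$, and let $\Pi$ be the orthogonal projection on $\mathbb C^N$ with entries
$$\Pi_{ij}=\frac1N\sum_{k=1}^{\lfloor N/2\rfloor}e^{\mathrm i\vartheta_k(i-j)}.$$
Give every player the cost $\frac m2\|x\|^2+\frac{M-m}2\|\Pi x\|^2$ and the action set $[-2,2]^2$. Put $B_i=\sqrt\beta\,I_2$ and $b_i=0$, with $\beta>0$ to be chosen. Assumptions 1–3 hold.

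For $0<\eta\le1$, let $\omega=\varepsilon\eta/N$ and $q=(1+\mathrm i\eta/N)^{-1}$. Consider
$$y^i_j=q^{(i-j)\bmod N}e^{\mathrm i\omega t},\qquad \lambda_i=\frac{\sqrt\beta}{\mathrm i\omega}e^{\mathrm i\omega t},\qquad z_i=0 .$$
The last three lines of (3) hold for every $a$. The first holds precisely when $Y(\eta)=\mathrm i\beta/\omega$, where
$$Y(\eta)=m+\varepsilon\frac{1-q^N}{q}+\frac{M-m}N\sum_{k=1}^{\lfloor N/2\rfloor}\frac{1-q^N}{1-qe^{\mathrm i\vartheta_k}} .$$
One has $1-q^N=\mathrm i\eta+O(\eta^2)$. Since $|1-e^{\mathrm i\vartheta_k}|\ge4k/N$ and $|1-q|\le\eta/N$,
$$\frac1{1-qe^{\mathrm i\vartheta_k}}=\frac12+\frac{\mathrm i}2\cot\frac{\pi k}N+O\Big(\frac{\eta N}{k^2}\Big).$$

Let $\eta_1=16\pi m/(M\ln N)$, which is small when $N_0$ is large. For $0\le\eta\le\eta_1$, one has $\eta\ln N=O(1)$, and summation gives
$$Y(\eta)=m+\mathrm i\varepsilon\eta-\frac{(M-m)\eta\ln N}{2\pi}+O(\varepsilon\eta^2+M\eta).$$
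Thus $Y(0)=m$, while
$$\operatorname{Re}Y(\eta_1)\le-3m+O(c_0m+m/\ln N)<0$$
for small $c_0$ and large $N_0$. So $\operatorname{Re}Y(\eta)=0$ for some $\eta\in(0,\eta_1)$. At this point,
$$\operatorname{Im}Y(\eta)=\varepsilon\eta\big(1+O(\eta+M/\varepsilon)\big)>0$$
for large $C_0$ and $N_0$. The choice $\beta=\omega\operatorname{Im}Y(\eta)$ completes the construction.

**Statement 3).** For normal $L$, $\chi$ is the maximum, over the nonzero eigenvalues $\nu$ of $L$, of
$$\frac1{\operatorname{Re}\nu}-\operatorname{Re}\frac1\nu=\frac{(\operatorname{Im}\nu)^2}{|\nu|^2\operatorname{Re}\nu}.$$
Fix a maximizing $\nu$, which is not real because $\chi>0$. On the subspace $\sum_iz_i=0$, the roots of $s^2+a\nu s+a\nu$ are eigenvalues of the linear $(\lambda,z)$ system.

As $a\downarrow0$, these roots behave like $\pm\sqrt{-a\nu}$, so one of them has positive real part. Substituting $s=\mathrm i\omega$ shows that a root lies on the imaginary axis only for $a=\chi$. Hence some root has $\operatorname{Re}s>0$ whenever $0<a<\chi$.

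The input $B_ix_i-b_i$ is bounded because $\Omega$ is compact. The corresponding modal coordinate therefore obeys $\dot\varsigma=s\varsigma+d(t)$, with $d$ bounded independently of the initial state. It diverges when $|\varsigma(0)|$ is large enough. ■
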